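\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Ws}{\mathbf{W}^{\star}}
\newcommand{\ws}[1]{\mathrm{W}^{\star}_{#1}}
\newcommand{\wt}[2]{\mathrm{W}^{(#1)}_{#2}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vo}{\boldsymbol{\omega}}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}

\title{Higher-order Derivatives of Weighted Finite-state Machines\\
from the Backward Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

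\begin{document}
\maketitle

\begin{abstract}
Learning with a weighted finite-state machine calls for derivatives of its
normalization constant. \citet{zmigrod} showed that each derivative of order
$m$ is a sum over the permutations of $m$ transitions. This work proves their
theorem in three steps: differentiate the backward equation, solve it, and
substitute. The proof covers all orders, repeated transitions, and all real
weights for which $\eye-\W$ is invertible, where $\W$ is the total transition
matrix. It needs neither the derivative of a matrix inverse nor a series
expansion. Instead, it rests on a recurrence of a kind well known in numerical
analysis, which we derive from the product rule. The same recurrence removes
the factor $m\,m!$ from the running time of their algorithm, assuming a
nonempty alphabet and unit-cost arithmetic.
\end{abstract}

\section{Introduction}
Weighted finite-state machines (WFSMs) have long served as models of speech and
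language \citep{mohri}. Derivatives of their normalization constant $\Z$ supply
gradients for training and moments of features \citep{li}, and differentiating
these machines efficiently is still an active topic \citep{ondel}.

This paper revisits the main theorem of \citet[Theorem~2]{zmigrod}, a closed
form for all derivatives of $\Z$ in a machine that may have cycles. The closed
form is an entrywise version of a classical formula for derivatives of the
matrix inverse, which has two standard proofs. One is an induction that
differentiates the closed form itself. The other, the simplest earlier proof
that we know, reads off a coefficient of a Neumann series. Both operate on
$(\eye-\W)^{-1}$, which is nonlinear in the weights. We operate on the backward
equation $\ve=\vo+\W\ve$, whose coefficients are \emph{linear} in the weights.
All $m$ derivatives can then be taken at once, and only $m+1$ terms survive.
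The sole assumption is that $\eye-\W$ is invertible.

The idea of differentiating an equation in place of its solution is not ours.
The closest earlier work is on differential equations with affine parameters,
where the analogue of our Lemma~\ref{lem:rec} is used to bound derivatives
\citep{cohen} and to compute Taylor coefficients \citep{chkifa}. Related
recurrences appear in automatic differentiation \citep[\S9]{walter} and in the
analysis of programs \citep[App.~F.3]{gao}. Our contribution is to observe that
this one step already yields the whole theorem of \citeauthor{zmigrod}
(\S\ref{sec:ours}), and that it speeds up their algorithm for the derivative
tensor (\S\ref{sec:alg}). Our proofs use no result from these papers.

\section{Weighted Finite-State Machines}
This section fixes notation, which follows \citet{zmigrod}, and records the
equation that we will differentiate. We write $[n]=\{1,\dots,n\}$.

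\begin{definition}
A \textbf{weighted finite-state machine} with states $[N]$ and an alphabet
$\mathcal{A}$ of size $A$ consists of start and end vectors
$\va,\vo\in\mathbb{R}^N$ and a matrix $\W^{(a)}\in\mathbb{R}^{N\times N}$ for
each $a\in\mathcal{A}\cup\{\varepsilon\}$. The entry $\wt{a}{ij}$ is the
\textbf{weight} of the transition $i\xrightarrow{a}j$. The total transition
matrix is $\W=\sum_a\W^{(a)}$.
\end{definition}

\begin{definition}\label{def:z}
If $\eye-\W$ is invertible, put $\Ws=(\eye-\W)^{-1}$. The \textbf{forward
vector}, \textbf{backward vector} and \textbf{normalization constant} are
\[
\vs^{\top}=\va^{\top}\Ws,\qquad \ve=\Ws\vo,\qquad \Z=\va^{\top}\ve .
\]
\end{definition}

\noindent Rearranging $(\eye-\W)\ve=\vo$ gives the \textbf{backward equation}
\begin{equation}\label{eq:back}
\ve=\vo+\W\ve .
\end{equation}
We treat the transition weights as independent variables and $\va,\vo$ as
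constants. By Cramer's rule, $\ve$ and $\Z$ are rational functions with
denominator $\det(\eye-\W)$. They therefore have derivatives of all orders
wherever they are defined.

\paragraph{Inverses versus Trajectories.}
\citet{zmigrod} take nonnegative weights with $\W$ of spectral radius below
$1$, and introduce $\Z$ as the total weight of all trajectories,
$\va^{\top}\sum_{n\ge0}\W^n\vo$. Throughout that region the geometric series
sums to $(\eye-\W)^{-1}$, so their setting is a special case of
Definition~\ref{def:z}. All three proofs below start from this inverse.

\section{Deriving the Closed Form}
Fix $m\ge1$ and transitions
$i_1\xrightarrow{a_1}j_1,\dots,i_m\xrightarrow{a_m}j_m$, not necessarily
distinct. The goal of this section is the identity
\begin{equation}\label{eq:main}
\frac{\partial^m\Z}{\partial\wt{a_1}{i_1j_1}\cdots\partial\wt{a_m}{i_mj_m}}
=\sum_{\pi}\mathrm{s}_{i_{\pi(1)}}\,
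\ws{j_{\pi(1)}i_{\pi(2)}}\cdots\ws{j_{\pi(m-1)}i_{\pi(m)}}\,
\mathrm{e}_{j_{\pi(m)}},
\end{equation}
where $\pi$ ranges over the $m!$ permutations of $[m]$.\footnote{Permuting
positions gives exactly the multi-set of permuted tuples used by
\citet{zmigrod}. Their summands also display a factor
$\dot{\mathrm{W}}^{(a)}_{ij}$ for each transition. This is the derivative of a
weight with respect to itself, which is $1$. To read these factors as arbitrary
increments, multiply both sides of \eqref{eq:main} by their product.}
We first recall the two standard proofs, for comparison only, and then give
ours.

Write $\partial_k=\partial/\partial\wt{a_k}{i_kj_k}$. For $S\subseteq[m]$, let
$\partial_S=\prod_{k\in S}\partial_k$, with $\partial_\emptyset$ the identity.
Finally, let $\mE_k=\partial_k\W$. This is the constant matrix with a $1$ in
position $(i_k,j_k)$ and zeros elsewhere.

\subsection{A Proof with the Derivative of the Inverse}\label{sec:ind}
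\citet{zmigrod} first obtain $\partial_k\Ws=\Ws\mE_k\Ws$ from the rule for
differentiating an inverse. They then assume \eqref{eq:main} at order $m$ and
differentiate its right-hand side. Each of the $m!$ products has $m+1$
nonconstant factors, and the resulting terms are matched with the ways of
inserting a new transition into a permutation. \citet[Lemma~1]{schweitzer} and
\citet[Lemma~3.12]{wang} likewise reach the matrix form of the identity by
repeated differentiation.

\subsection{A Proof with a Neumann Series}\label{sec:series}
A shorter, folklore argument introduces new variables $x_1,\dots,x_m$ and the
perturbation $\mH=\sum_kx_k\mE_k$. One factors
$\eye-\W-\mH=(\eye-\W)(\eye-\Ws\mH)$ and expands
\[
(\eye-\W-\mH)^{-1}=\sum_{n\ge0}(\Ws\mH)^n\,\Ws .
\]
One then shows that this is the Taylor expansion in $x_1,\dots,x_m$, by a
convergence argument, a remainder bound, or a passage to formal power series.
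The chain rule identifies the desired derivative with the coefficient of
$x_1\cdots x_m$, which is found by multiplying out $(\Ws\mH)^m$. Kac's moment
formula is a probabilistic relative of this expansion \citep{fitzsimmons}.

\subsection{Our Proof with the Backward Equation}\label{sec:ours}
Every derivative of $\ve$ satisfies the backward equation of the \emph{same}
machine with a new end vector. We can therefore solve for it with the same
matrix $\Ws$.

\begin{lemma}\label{lem:rec}
If $\eye-\W$ is invertible, then for every nonempty $S\subseteq[m]$ and every
state $p$,
\begin{equation}\label{eq:rec}
\partial_S\,\mathrm{e}_p
=\sum_{k\in S}\ws{p\,i_k}\;\partial_{S\setminus\{k\}}\,\mathrm{e}_{j_k}.
\end{equation}
\end{lemma}
\begin{proof}
Apply $\partial_S$ to \eqref{eq:back}. By the product rule, each $\partial_k$
falls either on $\W$ or on $\ve$. Since $\partial_k\W=\mE_k$ is constant, a
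term vanishes if two or more fall on $\W$. Hence
\[
\partial_S\ve=\W\,\partial_S\ve+\sum_{k\in S}\mE_k\,\partial_{S\setminus\{k\}}\ve .
\]
Subtract $\W\,\partial_S\ve$, multiply on the left by $\Ws$, and take entry $p$.
\end{proof}

\begin{thm}[cf.\ Theorem 2 of \citealp{zmigrod}]\label{thm:main}
If $\eye-\W$ is invertible, then \eqref{eq:main} holds for every $m\ge1$ and
every $m$-tuple of transitions.
\end{thm}
\begin{proof}
Start from $S=[m]$ and substitute \eqref{eq:rec} into itself until $S$ is
empty. Each step sums over the indices not yet chosen, so each ordering $\pi$
of $[m]$ arises exactly once:
\[
\partial_{[m]}\,\mathrm{e}_p=\sum_\pi\ws{p\,i_{\pi(1)}}\,
\ws{j_{\pi(1)}i_{\pi(2)}}\cdots\ws{j_{\pi(m-1)}i_{\pi(m)}}\,
\mathrm{e}_{j_{\pi(m)}}.
\]
Multiply by $\alpha_p$ and sum over $p$.
\end{proof}

Repeated transitions need no separate treatment, because $S$ is a set of
positions in the tuple. For instance, a single state with a loop of weight $w$
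has $\Z=\alpha\omega/(1-w)$, and the $m!$ equal terms of \eqref{eq:main} add up
to $m!\,\alpha\omega/(1-w)^{m+1}$, as they should.

\begin{cor}
If $\eye-\W$ is invertible, the entries of the Hessian are
\[
\frac{\partial^2\Z}{\partial\wt{a}{ij}\,\partial\wt{b}{kl}}
=\mathrm{s}_i\ws{jk}\mathrm{e}_l+\mathrm{s}_k\ws{li}\mathrm{e}_j .
\]
\end{cor}
\begin{proof}
Take $m=2$ in Theorem~\ref{thm:main}.
\end{proof}

\paragraph{What Is Saved.}
Compared with \S\ref{sec:ind}, we need no rule for differentiating an inverse
and no insertion argument. The only product that we differentiate is $\W\ve$,
and permutations enter after the calculus is finished. The argument of
\S\ref{sec:series}, written tersely, is about as long as ours, so the saving
there lies in what must be justified. We introduce no auxiliary variables,
expand no series, and never translate between Taylor coefficients and
derivatives. Each line of our proof is a finite identity between rational
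functions of the original weights.

\section{Computing the Derivative Tensor}\label{sec:alg}
We now use Lemma~\ref{lem:rec} as an algorithm. Let $B=A+1$ be the number of
labels, including $\varepsilon$, so that $\nabla^m\Z$ has $B^mN^{2m}$ entries.
\citet[Theorem~3]{zmigrod} evaluate \eqref{eq:main} separately for each entry,
in total time $\bigo{N^3+m\,m!\,B^mN^{2m}}$.\footnote{They write $A$ for $B$ in
their bounds, although their algorithm also ranges over $\varepsilon$.}
Algorithm $\texttt{R}_m$ in Fig.~\ref{fig:alg} instead stores the lower-order
derivatives of $\ve$, in the manner of the dynamic program of \citet{held}.
Reuse of partial products is also suggested by \citet[Remark~14]{schweitzer}.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{$\texttt{R}_m$}{$\va,\{\W^{(a)}\},\vo$}
\State compute $\W$, $\Ws$, $\vs$ and $\ve$; set $\vv[\langle\rangle]\gets\ve$
\For{$r=1,\dots,m-1$}
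  \For{$\sigma=\langle(i_1,j_1),\dots,(i_r,j_r)\rangle\in([N]^2)^r$ and $p\in[N]$}
    \State $\vv[\sigma]_p\gets\sum_{k=1}^r\ws{p\,i_k}\,\vv[\sigma_{-k}]_{j_k}$
  \EndFor
\EndFor
\For{$\sigma=\langle(i_1,j_1),\dots,(i_m,j_m)\rangle\in([N]^2)^m$}
  \State $d\gets\sum_{k=1}^m\mathrm{s}_{i_k}\,\vv[\sigma_{-k}]_{j_k}$
  \State fill the block $\mathbf{D}[\sigma,\cdot]$, one entry for each of the
         $B^m$ label tuples, with $d$
\EndFor
\State \Return $\mathbf{D}$
\EndFunction
\end{algorithmic}
\caption{Computing $\nabla^m\Z$. The tuple $\sigma_{-k}$ is $\sigma$ with its
$k$th pair deleted.}
\label{fig:alg}
\end{figure}

\begin{thm}\label{thm:alg}
Let $\eye-\W$ be invertible, $A\ge1$ and $m\ge1$. With unit-cost arithmetic and
memory access, $\texttt{R}_m$ computes $\nabla^m\Z$ in $\bigo{N^3+B^mN^{2m}}$
time and $\bigo{B^mN^{2m}}$ space. The implied constants do not depend on $m$.
\end{thm}
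\begin{proof}
The coefficients of \eqref{eq:rec} do not involve the labels. By induction on
the length of $\sigma$, line~5 therefore makes $\vv[\sigma]$ the derivative of
$\ve$ with respect to any transitions whose state pairs are $\sigma$. Line~7 is
\eqref{eq:rec} multiplied by $\alpha_p$ and summed over $p$, so $d$ is the
corresponding derivative of $\Z$.

Line~2 takes $\bigo{N^3+BN^2}$ time and $\bigo{N^2}$ space. Lines~5 and~7
compute $\sum_{r=1}^{m-1}N^{2r+1}+N^{2m}\le mN^{2m}$ numbers. Each is a sum of
at most $m$ terms, and each term can be located in $\bigo{m}$ time. Since
$m^3\le4\cdot2^m\le4B^m$, these lines take $\bigo{B^mN^{2m}}$ time and space.
So does line~8, which writes each output entry once.
\end{proof}

\begin{cor}
Under the assumptions of Theorem~\ref{thm:alg}, for every $m\ge2$ the dense
tensor $\nabla^m\Z$ can be written out in time linear in its size, which is
optimal. In particular, the Hessian takes $\bigo{A^2N^4}$ time and space.
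\end{cor}
\begin{proof}
We have $N^3\le N^{2m}$ when $m\ge2$, and $B\le2A$.
\end{proof}

\section{Conclusion}
We have derived the closed form of \citet{zmigrod}, for any machine with
$\eye-\W$ invertible, by applying the product rule to the backward equation.
Substituting the resulting recurrence into itself gives their sum over
permutations. Tabulating it recovers their optimal Hessian bound and removes
the factorial overhead at higher orders.

\section*{Ethical Concerns}
This work is purely mathematical and involves no data or human subjects.

\end{document}
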